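# THE SATURATION THRESHOLD OF MONOTONIC KRONECKER-FACTORED LATTICE ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that is monotonic by construction pays for that guarantee in capacity, and it is useful to know how much. Morioka et al. (2021) proved that ensembles of Kronecker-Factored Lattice (KFL) models gain capacity with every added base model, up to a threshold given by a maximal tensor rank. Their theorem concerns unconstrained base models, whereas the ensembles they train have monotonic ones. In this paper we extend the theorem to any set of monotonic features and determine the threshold asymptotically. Let $R$ be the number of lattice vertices divided by the longest side, and let $\rho$ be the product of all monotonic sides but the longest. The threshold is at most $(2-1/\rho)R$, with equality when one monotonic side is more than three times every other side. It is $(2-o(1))R$ if and only if $\rho\to\infty$. On the binary lattice with $D$ features, a sum of $D+1$ unconstrained base models can require $(1-o(1))2^D$ monotonic ones. If all features are monotonic and a small uniform error $\varepsilon\ge D^{-O(1)}$ is tolerated, the threshold falls to $\Theta(D/\varepsilon^2)$ for every lattice size.

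## 1 INTRODUCTION

In many applications a prediction must not decrease when certain features increase. Lattice models (Gupta et al., 2016) guarantee this through inequalities on a look-up table, but the table is exponentially large. Morioka et al. (2021) replace it by a sum of Kronecker products and constrain each summand to be monotonic. Their Proposition 5 shows that the class of sums of $m$ *unconstrained* summands grows strictly with $m$ until it contains every lattice function. It does not say what the constrained ensembles can express, or when they stop growing.

The unconstrained threshold is the maximal real tensor rank. It is at most twice the generic rank (Blekherman & Teitler, 2015). The generic rank is at most $N/n+n$, where $N$ is the number of entries and $n$ is the dimension of the set of rank-one tensors (Blomenhofer & Casarotti, 2023). For $V\times V\times V$ tensors, Buczyński & Michałek (2026) proved that the maximal rank is $V^2/3+O(V^{3/2})$.

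The work closest to ours restricts the factors. The maximal nonnegative rank is $R$, the number of entries divided by the longest side (Sumi et al., 2018; see also Alexeev et al., 2011; Montúfar, 2013). McCormack (2025) studies sums of products of nonnegative increasing vectors. That work reduces such sums to nonnegative rank and shows that they miss some monotonic tensors. We call these sums *one-sided*. A monotonic KFL ensemble may also subtract products of nonnegative decreasing vectors. Since terms of the two kinds can be traded for one another, the reduction to nonnegative rank no longer applies.

The contributions of this paper are: (1) a description of the functions that monotonic ensembles express, (2) a strict hierarchy for these ensembles, with an asymptotically sharp threshold that is twice the one-sided value, (3) the exact threshold for lattices with a long monotonic side, (4) the order of the threshold for approximate representation, and (5) a criterion for when the saturated class contains all monotonic lattice functions, with a bound on how badly this can fail. The main new tool is a construction of large families of terms of both kinds among which no trade is possible.

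## 2 NOTATION AND OVERVIEW OF KRONECKER-FACTORED LATTICES

Let $[n]=\{1,\dots,n\}$. Fix $D\ge2$ and a lattice size $\mathcal V=(V_1,\dots,V_D)$ with all $V_d\ge2$. A *table* is a real function on the vertex set $\prod_d\{0,\dots,V_d-1\}$. We use "increasing" in the weak sense.

A multilinear lattice function is determined by its table, and is increasing in a direction exactly when its table is (Gupta et al., 2016). Its supremum norm $\|\cdot\|$ is attained at a vertex. We therefore work only with tables. A base KFL model is then a *product table*, that is, a product $\prod_d w_d$ of univariate factors.

The monotonic features are the first $p$, ordered so that $V_1\ge\dots\ge V_p$. A decreasing feature is handled by reversing its axis. We write a vertex as $(x,y)\in X\times Y$, where $x$ holds the monotonic coordinates. If $p=D$, then $Y$ is a single point.

| Symbol | Description |
|---|---|
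| $q$ | Longest side, $\max_{d\in[D]}V_d$ |
| $R$ | $V_1\cdots V_D/q$ |
| $\rho$ | $V_2\cdots V_p$, equal to $1$ if $p=1$ |
| $0,\ \bar x$ | Bottom and top vertices of $X$ |
| $X^*$ | $X\setminus\{0\}$ |
| $\lvert a\rvert$ | Number of nonzero entries of a vector $a$ |
| $\sigma(a)$ | Sum of the entries of $a$ |

Table 1: Summary of notation

For $a\in X$, define the upper and lower orthant indicators
$$u_a(x)=\prod_{d:\,a_d\ne0}\mathbf 1[x_d\ge a_d],\qquad l_a(x)=\prod_{d:\,a_d\ne0}\mathbf 1[x_d<a_d].$$
Thus $u_0=l_0=1$. Write $s\preceq a$ if $s$ is obtained by setting some entries of $a$, possibly none, to zero. Expanding the products gives
$$l_a=\sum_{s\preceq a}(-1)^{|s|}u_s,\qquad u_a=\sum_{s\preceq a}(-1)^{|s|}l_s.\tag{1}$$
The $u_a$ form a basis of the tables on $X$ by triangularity, and hence so do the $l_a$. We use the same notation on subsets of the coordinates.

We need the following part of Proposition 2 of Morioka et al. (2021). Suppose a product table is increasing and nonconstant in each direction of a nonempty set $J$. Then it equals $\omega\prod_d w_d$, where $\omega=\pm1$ and $\omega w_d$ is increasing for $d\in J$. All the $w_d$ are nonnegative, except possibly the factor indexed by $J$ when $|J|=1$.

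## 3 MONOTONIC KFL ENSEMBLES

Let $\mathrm{KFL}_p(\mathcal V,m)$ be the set of sums of $m$ product tables, each increasing in directions $1,\dots,p$. Put $\mathcal K_p(\mathcal V)=\bigcup_m\mathrm{KFL}_p(\mathcal V,m)$. The hierarchy of Morioka et al. (2021) is the case $p=0$. From now on $p\ge1$.

**Proposition 1.** *Every $g\in\mathrm{KFL}_p(\mathcal V,1)$ has one of the forms*
$$c(y)+\sum_{a\in X^*}w(a,y)u_a(x)\quad\text{(upper type)},\qquad c(y)-\sum_{a\in X^*}w(a,y)l_a(x)\quad\text{(lower type)},$$
*where $w$ is a nonnegative product table on $X\times Y$. The class $\mathcal K_p(\mathcal V)$ consists of the tables*
$$f(x,y)=c(y)+\sum_{a\in X^*}P(a,y)u_a(x)-\sum_{a\in X^*}Q(a,y)l_a(x),\qquad P,Q\ge0,\tag{2}$$
*with $c$ arbitrary.*

*Proof of Proposition 1.* Let $J\subseteq[p]$ be the set of monotonic directions on which $g$ depends. If $J$ is empty, take $w=0$. Otherwise write $g=\omega\prod_dw_d$ as in Section 2. The factors indexed by $[p]\setminus J$ are constant. If $|J|=1$, add a constant to the factor indexed by $J$ to make it nonnegative. This changes $g$ only by a function of $y$.

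If $\omega=1$, each of $w_1,\dots,w_p$ is now a nonnegative combination of $1$ and the steps $\mathbf 1[x_d\ge j]$. If $\omega=-1$, the same holds with the steps $\mathbf 1[x_d<j]$. Expanding gives the two forms, and summing gives (2). Conversely, each summand of (2), restricted to one value of $y$, is a product table increasing in directions $1,\dots,p$. $\square$

We call $(P,Q)$ a *representation* of $f$. Every representation satisfies
$$f(\bar x,y)-f(0,y)=\sum_{a\in X^*}\big(P(a,y)+Q(a,y)\big).\tag{3}$$
Representations are usually not unique. For example, $x_1x_2-(1-x_1)(1-x_2)=x_1+x_2-1$ on $\{0,1\}^2$.

### 3.1 THE SATURATION THRESHOLD

The following is our main result.

**Proposition 2.** *There is an integer $M_p=M_p(\mathcal V)$ such that*
$$\mathrm{KFL}_p(\mathcal V,1)\subsetneq\mathrm{KFL}_p(\mathcal V,2)\subsetneq\dots\subsetneq\mathrm{KFL}_p(\mathcal V,M_p)=\mathcal K_p(\mathcal V).$$
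*It has the following properties.*

1. *$M_p\le(2-1/\rho)R$.*
2. *If $V_1>3\max_{2\le d\le D}V_d$, then $M_p=(2-1/\rho)R$.*
3. *If $p\ge2$, then $M_p\ge2(1-\delta)R$, where*
$$\delta=\min\Big\{5e^{-p/72},\ \min_{2\le k\le p}\Big(\frac{2r_k}{V_1}+\sum_{d=2}^k\frac1{V_d}\Big)\Big\}\ \le\ \big(6\sqrt{\ln\rho}+5\big)e^{-\sqrt{\ln\rho}/12}.$$
*Here $r_k=V_{k+1}$ for $k<p$, and $r_p=1$.*

*Consequently, along any sequence of lattice sizes and sets of monotonic features, $M_p/R\to2$ if and only if $\rho\to\infty$.*

The proof is in Appendix A.1. It gives the lower bounds in a stronger form. Say that $f$ *needs $m$ terms* if it is not a limit of tables $c(y)+g$ with $g\in\mathrm{KFL}_p(\mathcal V,m-1)$. We construct members of $\mathcal K_p(\mathcal V)$ that need the stated numbers of terms, so a bias parameter does not help. Neither does a larger lattice with monotonic calibrators: on a grid of inputs, a calibrated base model is still a monotonic product table.

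For $p\ge2$, the training procedure of Morioka et al. (2021) keeps every factor nonnegative. This parameterization saturates by $2R$ terms. Indeed, treat the positive and negative parts of $c(y)$ in (2) as $P(0,y)$ and $Q(0,y)$. Then split each of $P$ and $Q$ into $R$ lines along a longest side. So its threshold is also $(2-o(1))R$ as $\rho\to\infty$.

### 3.2 THE THRESHOLD FOR APPROXIMATE REPRESENTATION

Let $p=D$. Define $M^\varepsilon(\mathcal V)$ as the least $m$ such that every $f\in\mathcal K_D(\mathcal V)$ with values in $[0,1]$ satisfies $\|f-g\|\le\varepsilon$ for some $g\in\mathrm{KFL}_D(\mathcal V,m)$.

**Proposition 3.** *There is an absolute constant $C$ such that $M^\varepsilon(\mathcal V)\le CD/\varepsilon^2$ for all $\mathcal V$ and $0<\varepsilon<1$. For each integer $k\ge1$ there is $c_k>0$ such that, for all $\mathcal V$,*
$$M^\varepsilon(\mathcal V)\ge c_kD/\varepsilon^2\qquad\text{whenever}\qquad D^{-k/2}\le\varepsilon\le c_k.$$

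The proof is in Appendix A.2. The upper bound is a direct application of a known sampling theorem to (2). The lower bound shows that general base models save only a constant factor over single orthants.

### 3.3 CAPACITY OF THE SATURATED CLASS

Unconstrained ensembles eventually express every lattice function. The monotonic analogue almost never holds, as McCormack (2025) observed for one-sided sums.

**Proposition 4.** *The class $\mathcal K_p(\mathcal V)$ contains every table increasing in directions $1,\dots,p$ if and only if $p=1$ or $X=\{0,1\}^2$. For $p\ge2$, some such table with values in $\{0,1\}$ has distance at least*
$$\frac12-6\sqrt{\frac{p\ln(2\rho)}{\rho}}$$
*from $\mathcal K_p(\mathcal V)$ in the supremum norm.*

The proof is in Appendix A.3. Since $p\le1+\log_2\rho$, this bound tends to $1/2$ as $\rho\to\infty$. That is the error of a constant predictor.

## 4 DISCUSSION

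Table 2 compares the thresholds when every feature is monotonic. The two middle columns follow from the results cited in Section 1 and from the generic rank $\lceil2^D/(D+1)\rceil$ of binary tensors (Catalisano et al., 2011).

| Lattice size | Unconstrained | One-sided | Monotonic (this paper) |
|---|---|---|---|
| $V\times V\times V$ | $V^2/3+O(V^{3/2})$ | $V^2$ | between $2V^2-8V$ and $2V^2-1$ |
| $2\times\dots\times2$ | at most $2\lceil2^D/(D+1)\rceil$ | $2^{D-1}$ | between $(1-5e^{-D/72})2^D$ and $2^D-1$ |
| $8\times2\times\dots\times2$ | $O(2^D/D)$ | $2^{D-1}$ | exactly $2^D-1$ |

Table 2: Saturation thresholds

For a single function the gap is much larger. On the binary lattice our hard tables depend only on $\sigma(x)$. By Vandermonde interpolation, each is a linear combination of the $D+1$ product tables $t^{\sigma(x)}$, $t\in[D+1]$. The gap appears at moderate sizes. For $D=24$, Lemmas 1 and 2 with $\kappa=4$ and $h=9$ show that
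$$\sum_{|a|\in\{10,12,14,16\}}u_a-\sum_{|a|\in\{11,13,15,17\}}l_a$$
needs $\sum_{j=10}^{17}\binom{24}{j}=14{,}008{,}035$ monotonic base models, although 25 unconstrained ones suffice.

Proposition 3 shows that such costs arise only at very high accuracy. Proposition 4 describes a limitation that no number of base models removes.

## 5 CONCLUSION

We extended the KFL hierarchy theorem to monotonic ensembles. We found the threshold exactly for lattices with a long monotonic side, and asymptotically whenever $\rho\to\infty$. We also found its order for approximate representation. We did not determine the exact threshold for lattices with equal sides, and we give no new bound for the unconstrained case. It would be useful to find (1) the second-order term for equal sides and (2) the threshold under convexity constraints.

## SUPPLEMENTAL MATERIAL

## A PROOFS

We use two standard inequalities for a sum $S$ of $n$ independent random variables.

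- *Hoeffding.* If each variable lies in an interval of length $b$, then $\Pr(S-\mathbb ES\ge s)\le e^{-2s^2/(nb^2)}$. The same holds for the lower tail.
- *Bernstein.* If each variable lies in $[0,1]$ and $\operatorname{Var}S\le v$, then $\Pr(|S-\mathbb ES|\ge s)\le2e^{-s^2/(2v+2s/3)}$.

### A.1 THE SATURATION THRESHOLD

The proof rests on three lemmas. Call a subset of $X^*\times Y$ a *code* if it meets two conditions:

- No two of its elements differ in exactly one coordinate.
- Either all its elements $(a,y)$ have $|a|\ge2$, or all have $a_1\ne0$.

The first lemma adapts the usual support argument for nonnegative rank (Alexeev et al., 2011; Montúfar, 2013; Sumi et al., 2018).

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be codes and let $f\in\mathcal K_p(\mathcal V)$. Suppose every representation of $f$ satisfies $\operatorname{supp}P\subseteq\mathcal A$, $\operatorname{supp}Q\subseteq\mathcal B$ and $|\operatorname{supp}P|+|\operatorname{supp}Q|\ge m$. Then $f$ needs $m$ terms.*

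*Proof of Lemma 1.* Suppose $f_n\to f$, where each $f_n$ is a function of $y$ plus $m-1$ monotonic base models. Let $w_n^{(1)},\dots,w_n^{(m-1)}$ be their product tables from Proposition 1. By (3), the entries of these tables on $X^*\times Y$ are bounded. Pass to a subsequence on which the type of each term is fixed and these entries converge, to $w^{(1)},\dots,w^{(m-1)}$.

Summing the limits of each type gives a representation of $f$. By the pigeonhole principle, some $w^{(i)}$ is positive at two distinct points $v,v'$. Its support lies in one of the two codes.

Exchange one coordinate in which $v$ and $v'$ differ, obtaining points $t,t'$. Both lie in $X^*\times Y$, by the second condition on codes. The point $t$ is outside the code, because it differs from $v$ in exactly one coordinate. Product tables satisfy $w(v)w(v')=w(t)w(t')$. In the limit,
$$0<w^{(i)}(v)w^{(i)}(v')=w^{(i)}(t)w^{(i)}(t')=0,$$
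a contradiction. $\square$

A *relation* is a pair of real functions $(P,Q)$ on $X^*$ such that $\sum_aP(a)u_a-\sum_aQ(a)l_a$ is constant. A pair $(A,B)$ of subsets of $X^*$ is *rigid* if the only relation with $P\ge0$ outside $A$ and $Q\ge0$ outside $B$ is zero. The next lemma gives rigid pairs when there are many monotonic features.

**Lemma 2.** *Let $\kappa\ge1$ and $h\ge2\kappa+1$ be integers, and put $W=\{h+1,\dots,h+2\kappa\}$. Let $J,J'$ be disjoint sets of at most $\kappa$ integers each. Then the following pair is rigid:*
$$A=\{a:|a|\in W,\ \sigma(a)\in J\},\qquad B=\{a:|a|\in W,\ \sigma(a)\in J'\}.$$

*Proof of Lemma 2.* Let $(P,Q)$ be a relation with the stated signs, and put $k=2\kappa$. For $\phi:X\to\mathbb R$ with $\phi(0)=0$, apply the linear functional $u_a\mapsto\phi(a)$ to the relation. By (1),
$$\sum_aP(a)\phi(a)+\sum_bQ(b)\phi^*(b)=0,\qquad\text{where}\quad\phi^*(b)=-\sum_{s\preceq b}(-1)^{|s|}\phi(s).\tag{4}$$
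If $\phi$ is a sum of functions of at most $k+1$ coordinates each, then $\phi^*(b)=0$ for $|b|\ge k+2$. Indeed, each summand ignores some nonzero coordinate of $b$, so its contributions cancel in pairs. In particular, $\phi^*$ then vanishes on $B$.

First take $\phi(a)=\pi(|a|)$, where $\pi$ is the polynomial
$$\pi(t)=t\binom{h+k-t}{k}=\frac t{k!}\prod_{j\in W}(j-t).$$
It has degree $k+1$, so the preceding observation applies. It vanishes on $W$. As $k$ is even, it is positive at every other positive integer. For $1\le n=|b|\le k+1$, applying Pascal's rule $n-1$ times gives
$$\phi^*(b)=n\sum_{t=0}^{n-1}(-1)^t\binom{n-1}t\binom{h+k-1-t}k=n\binom{h+k-n}{k+1-n}>0.$$
Thus every term of (4) is nonnegative, and so every term is zero. Hence $P(a)=0$ unless $|a|\in W$, and $Q(b)=0$ whenever $|b|\le k+1$.

Next take
$$\phi(a)=|a|\prod_{j\in J}(\sigma(a)-j)^2.$$
This is again a sum of functions of at most $k+1$ coordinates. The second sum in (4) now vanishes, because for each $b$ either $Q(b)=0$ or $\phi^*(b)=0$. The terms of the first sum are nonnegative, so $P(a)=0$ unless $\sigma(a)\in J$. Therefore $P$ is supported on $A$.

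By (1), the linear map $u_a\mapsto l_a$ sends $l_a$ to $u_a$ and fixes constants. So $(Q,P)$ is also a relation, and the same argument shows that $Q$ is supported on $B$.

If the relation is nonzero, choose $a$ with $(P(a),Q(a))\ne(0,0)$ and $|a|$ maximal. By (1), the coefficient of $u_a$ in the relation is $P(a)-(-1)^{|a|}Q(a)$, and it must vanish. But $A\cap B=\emptyset$, so exactly one of $P(a),Q(a)$ is nonzero. This is a contradiction. $\square$

The last lemma gives rigid pairs when some monotonic sides are long.

**Lemma 3.** *Let $E\subseteq[p]$ have positive even size. Suppose every element of $A\cup B$ is nonzero in all coordinates of $E$. Suppose also that whenever $a\in A$ and $b\in B$ agree on $E$, we have $a_d\ge b_d\ge1$ for some $d\notin E$. Then $(A,B)$ is rigid.*

*Proof of Lemma 3.* Let $(P,Q)$ be a relation with the stated signs. Write $a=(s,a')$, where $s$ holds the coordinates in $E$. Fix the coordinates $x'$ of $x$ outside $E$, and for $s\ne0$ put
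$$\bar P(s)=\sum_{a'}P(s,a')u_{a'}(x'),\qquad\bar Q(s)=\sum_{a'}Q(s,a')l_{a'}(x').$$
Then $(\bar P,\bar Q)$ is a relation in the coordinates $E$. If $s$ has a zero entry, then $\bar P(s),\bar Q(s)\ge0$.

If $s$ has no zero entry, comparing coefficients of $u_s$ gives $\bar P(s)=\bar Q(s)$, since $|E|$ is even. Suppose this value is negative. Then there are $(s,a')\in A$ and $(s,b')\in B$ with $u_{a'}(x')=l_{b'}(x')=1$. For some $d\notin E$ we get $x_d\ge a_d\ge b_d>x_d$, which is impossible.

So $\bar P,\bar Q\ge0$, and (3) forces $\bar P=\bar Q=0$. This holds for every $x'$. The $u_{a'}$ and the $l_{a'}$ are bases, so $P(s,a')=Q(s,a')=0$ whenever $s\ne0$. The remaining values of $P$ and $Q$ are nonnegative, and they vanish by (3). $\square$

*Proof of Proposition 2.* We treat the assertions in turn.

**The upper bound.** Let $f$ be as in (2). Suppose first that $q=V_1$, so that $R=\rho|Y|$. Fix $y$, and group the terms of (2) by $s=(a_2,\dots,a_p)$. For each $s\ne0$, the upper terms form one monotonic product table, and so do the lower terms. The terms with $s=0$, together with $c(y)$, form one increasing function of $x_1$. This uses $(2\rho-1)|Y|=(2-1/\rho)R$ base models.

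Otherwise a longest side is unconstrained, say $q=V_D$ with $D>p$. If $a\in X^*$ and $s=0$, then $-l_a=u_a-1$. Thus each $f(\cdot,y)$ is a combination of the constant $1$, the $u_a$ with $a\neq0$, and the $-l_a$ with $s\ne0$. Only the coefficient of $1$ can be negative. This list has $2|X|-V_1=(2-1/\rho)|X|$ members. Each member contributes one base model for each of the $|Y|/q$ lines of $Y$ in direction $D$. This proves part 1.

**Strictness.** We argue as Morioka et al. (2021) do. If the classes for $m$ and $m+1$ coincide, adding base models to both shows that all later classes coincide. So the inclusions are strict until the chain reaches $\mathcal K_p(\mathcal V)$.

For the lower bounds, let $f_{\mathcal A,\mathcal B}$ denote the table (2) with $c=0$, $P=\mathbf 1_{\mathcal A}$ and $Q=\mathbf 1_{\mathcal B}$.

**The exact value.** Let $r=\max_{d\ge2}V_d$ and assume $V_1>3r$. Write $a=(j,s)$ and $x=(x_1,x')$. Let $\gamma(s,y)\in[r]$ be congruent to $\sigma(s)+\sigma(y)$ modulo $r$. With $y$ ranging over $Y$, define
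$$\mathcal A=\{(\gamma(s,y),s,y):s\ne0\},\qquad\mathcal B=\{(r+\gamma(s,y),s,y):s\ne0\},\qquad\mathcal Z=\{(2r+\gamma(0,y),0,y)\}.$$
Changing one coordinate of $(s,y)$ changes $\gamma$. Hence $\mathcal A\cup\mathcal Z$ and $\mathcal B\cup\mathcal Z$ are codes.

Let $(P,Q)$ be any representation of $f=f_{\mathcal A\cup\mathcal Z,\mathcal B}$. For $1\le j<V_1$,
$$f(j,x',y)-f(j-1,x',y)=\sum_sP(j,s,y)u_s(x')+\sum_sQ(j,s,y)l_s(x').\tag{5}$$
For $j\le r$, the left side vanishes at $x'=0$, where every $l_s$ equals $1$. So $Q(j,\cdot,\cdot)=0$. Linear independence of the $u_s$ then gives $P=\mathbf 1_{\mathcal A}$ for these $j$. For $r<j\le2r$, the left side vanishes at the top value of $x'$. In the same way, $P=0$ and $Q=\mathbf 1_{\mathcal B}$ for these $j$.

It follows that $(P-\mathbf 1_{\mathcal A},Q-\mathbf 1_{\mathcal B})$ is a representation of $f_{\mathcal Z,\emptyset}$. That table does not depend on $x'$. All its terms are increasing in $x'$, so none of them depends on $x'$. Only terms with $s=0$ remain, and (5) gives $P+Q=\mathbf 1_{\mathcal Z}$ on them. By Lemma 1, $f$ needs
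$$|\mathcal A|+|\mathcal B|+|\mathcal Z|=(2\rho-1)|Y|$$
terms. This proves part 2.

**Reduction of part 3.** Suppose $\mathcal A,\mathcal B$ are codes whose slices at each $y\in Y$ form a rigid pair. If $(P,Q)$ represents $f_{\mathcal A,\mathcal B}$, then each slice of $(P-\mathbf 1_{\mathcal A},Q-\mathbf 1_{\mathcal B})$ is a relation with the signs required in the definition of rigidity. So the representation is unique, and $M_p\ge|\mathcal A|+|\mathcal B|$ by Lemma 1.

In both constructions below, we partition $G\times Y$, for some $G\subseteq X$, into codes $\mathcal C_i$ indexed by $i\in\mathbb Z/q$. We find a shift $r$ such that the slices of $(\mathcal C_i,\mathcal C_{i-r})$ are rigid for every $i$. Averaging over $i$ then gives
$$M_p\ge\frac{2|G||Y|}q=2R\,\frac{|G|}{|X|}.\tag{6}$$

**Many features.** We may assume $p\ge8$, since otherwise $5e^{-p/72}>1$. Put $\kappa=\lfloor(p-2)/6\rfloor$. For uniform $a\in X$, let $\mu=\mathbb E|a|$ and $\nu=\mathbb E\sigma(a)$.

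Let $W$ be the set of integers in $(\mu-\kappa,\mu+\kappa]$. Since $\mu\ge p/2\ge3\kappa+1$, it has the form required by Lemma 2, with $h=\lfloor\mu\rfloor-\kappa$. Let $I$ be the set of integers in $(\nu-\kappa q/2,\nu+\kappa q/2]$. It contains exactly $\kappa$ members of each residue class modulo $q$. Define
$$G=\{a:|a|\in W,\ \sigma(a)\in I\},\qquad\mathcal C_i=\{(a,y)\in G\times Y:\sigma(a)+\sigma(y)\equiv i\pmod q\}.$$
Each $\mathcal C_i$ is a code, because all $V_d\le q$. The slices of $(\mathcal C_i,\mathcal C_{i-1})$ are rigid by Lemma 2. By Hoeffding's inequality and $\kappa\ge(p-7)/6$,
$$1-\frac{|G|}{|X|}\le2e^{-2\kappa^2/p}+2e^{-\kappa^2/(2p)}\le4e^{-(p-14)/72}\le5e^{-p/72}.$$

**Long sides.** Fix $2\le k\le p$ and put $r=r_k$. We may assume $2r<V_1$, since otherwise the claimed bound is trivial. Let $\chi(a)\in\{0,\dots,r-1\}$ be the residue of $a_{k+1}+\dots+a_p$ modulo $r$. Define
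$$G=\{a:a_1\ge2r,\ a_2\neq0,\dots,a_k\ne0\},$$
$$\mathcal C_i=\{(a,y)\in G\times Y:a_1+\dots+a_k+\chi(a)+\sigma(y)\equiv i\pmod q\}.$$
Changing one coordinate changes the displayed sum by a nonzero integer of absolute value less than $q$. For the coordinates $k<d\le p$, this uses $V_d\le r$. Hence each $\mathcal C_i$ is a code.

Suppose $(a,y)\in\mathcal C_i$ and $(b,y)\in\mathcal C_{i-r}$ agree in coordinates $2,\dots,k$. Then $a_1-b_1\equiv j\pmod q$, where
$$j=r+\chi(b)-\chi(a)\in\{1,\dots,2r-1\}.$$
Both $a_1-j$ and $b_1$ lie in $\{0,\dots,q-1\}$, so they are equal. Thus $a_1>b_1\ge1$.

If $k$ is odd, Lemma 3 applies with $E=\{2,\dots,k\}$ and $d=1$. If $k$ is even, it applies with $E=[k]$, because no such $a$ and $b$ agree on $E$. In both cases the slices are rigid. Moreover,
$$1-\frac{|G|}{|X|}\le\frac{2r}{V_1}+\sum_{d=2}^k\frac1{V_d}.$$
Together with (6), the two constructions prove $M_p\ge2(1-\delta)R$.

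**The estimate for $\delta$.** Put $\lambda=\sqrt{\ln\rho}$. If $p\ge6\lambda$, then $\delta\le5e^{-\lambda/12}$. Otherwise $\lambda^2\le p\ln V_2$ gives $\ln V_2\ge\lambda/6$. Take the largest $k\le p$ with $V_k\ge\sqrt{V_2}$. Then $k\ge2$ and $r_k\le\sqrt{V_2}$, so
$$\delta\le\frac{p+1}{\sqrt{V_2}}\le(6\lambda+1)e^{-\lambda/12}.$$
This proves part 3. The final assertion follows from parts 1 and 3. $\square$

### A.2 THE THRESHOLD FOR APPROXIMATE REPRESENTATION

The lower bound compares a packing with a covering. Let $Z=\{0,1\}^{D-1}$, with coordinates $z_2,\dots,z_D$. The packing follows the encoding idea that Liberty et al. (2016) use for itemset frequencies.

**Lemma 4.** *For each integer $k\ge1$ there is $\eta>0$ with the following property. If $D^{-k/2}\le\varepsilon\le\eta$, then there are at least $e^{\eta D^2/\varepsilon^2}$ convex combinations of nonconstant monomials on $Z$ whose pairwise distances exceed $10\varepsilon$.*

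*Proof of Lemma 4.* Fix $\theta>0$ with $\theta\le(2k+4)^{-k}$ and $80\cdot6^k\sqrt\theta<1$. Put $n=\lfloor(D-1)/(k+2)\rfloor$ and $t=\lfloor\theta/\varepsilon^2\rfloor$. For small enough $\eta$, the hypothesis on $\varepsilon$ gives $n\ge D/(2k+4)$ and $\theta/(2\varepsilon^2)\le t\le n^k$.

Choose disjoint blocks $\alpha,\beta^{(1)},\dots,\beta^{(k)},\gamma$ of $n$ coordinates each, and a set $T\subseteq[n]^k$ of size $t$. For $j\in T$, write $\beta_j=\beta^{(1)}_{j_1}\cdots\beta^{(k)}_{j_k}$. For $H\in\{0,1\}^{[n]\times T\times[n]}$, define
$$F_H=\frac1{nt}\sum_{i\in[n],\,j\in T}\alpha_i\beta_j\prod_{s:\,H_{ijs}=0}\gamma_s.$$
By Hoeffding's inequality, a Hamming ball of radius $n^2t/4$ contains at most a fraction $e^{-n^2t/8}$ of the arrays $H$. Greedy selection therefore gives at least $e^{n^2t/8}$ arrays that pairwise differ in at least $n^2t/4$ entries. For small $\eta$, this count is at least $e^{\eta D^2/\varepsilon^2}$.

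Take two of these arrays, $H$ and $H'$. For some $s$, the matrix $\Delta_{ij}=H_{ijs}-H'_{ijs}$ has at least $nt/4$ nonzero entries. Set $\gamma_s=0$ and the other entries of $\gamma$ to $1$. Then
$$F_H-F_{H'}=\frac1{nt}\sum_i\alpha_i\xi_i,\qquad\xi_i=\sum_{j\in T}\Delta_{ij}\beta_j.$$

Temporarily give the entries of the $\beta$ blocks independent uniform values in $\{\pm1\}$. Bonami's lemma (O'Donnell, 2014, Chapter 9) states that a polynomial $\xi$ of degree at most $k$ in such variables satisfies $\mathbb E\xi^4\le9^k(\mathbb E\xi^2)^2$. By Hölder's inequality and $\mathbb E\xi_i^2\le t$,
$$\mathbb E\sum_i|\xi_i|\ge3^{-k}\sum_i(\mathbb E\xi_i^2)^{1/2}\ge\frac{3^{-k}}{\sqrt t}\sum_{i,j}\Delta_{ij}^2\ge\frac{n\sqrt t}{4\cdot3^k}.$$
So $\sum_i\alpha_i\xi_i$ is at least this large for some sign vectors $\alpha,\beta^{(1)},\dots,\beta^{(k)}$.

Each sign vector is a difference of two $0/1$ vectors, and the form is linear in each of its $k+1$ blocks. Expanding it into $2^{k+1}$ terms gives
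$$\|F_H-F_{H'}\|\ge\frac1{8\cdot6^k\sqrt t}>10\varepsilon.\qquad\square$$

**Lemma 5.** *Let $L,m$ be positive integers with $0<\varepsilon\le1/L$ and $m\ge4D/(L\varepsilon^2)$. There is a set of at most $(L+1)^{2mD}$ functions on $Z$ that comes within $\varepsilon$ of every function*
$$G(z)=\sum_{i=1}^m\lambda_i\prod_{d:\,z_d=0}\pi_{id},\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le2,\quad\pi_{id}\in[0,1].$$

*Proof of Lemma 5.* Split the $i$th term into $\lceil m\lambda_i/2\rceil$ equal parts. There are at most $2m$ parts, each of weight at most $2/m$. After relabeling,
$$G(z)=\frac2m\sum_{i=1}^{2m}\pi_{i1}\prod_{d:\,z_d=0}\pi_{id},$$
with $2mD$ parameters in $[0,1]$. Replace each parameter $\pi$ independently by $\mathrm{Binomial}(L,\pi)/L$. The resulting random function $\tilde G$ belongs to a fixed set of the required size.

Fix $z$. The $2m$ random products are independent, lie in $[0,1]$, and have the original products as their means. The variance of one of them is $v(1/L)$, where
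$$v(s)=\prod\big(\pi^2+s\pi(1-\pi)\big)-\prod\pi^2$$
and the products run over its parameters. This polynomial has nonnegative coefficients and no constant term. Also $v(1)=\prod\pi-\prod\pi^2\le1/4$. Hence $v(1/L)\le1/(4L)$.

Bernstein's inequality, with variance bound $m/(2L)$ and deviation $\varepsilon m/2$, gives
$$\Pr\big(|\tilde G(z)-G(z)|\ge\varepsilon\big)\le2e^{-3\varepsilon^2mL/16}\le2e^{-3D/4}.$$
Since $2^De^{-3D/4}<1$, some outcome works for all $z\in Z$. $\square$

*Proof of Proposition 3.* For the upper bound, rewrite (2) as
$$f=f(0)+\sum_aP(a)u_a+\sum_aQ(a)(1-l_a).\tag{7}$$
By (3), the total mass of $P$ and $Q$ is at most $1$.

We use Theorem 3 of Aistleitner & Dick (2014). It states that, for any probability measure and any countable set family of VC dimension at most $D$, some $m$ points approximate the measure of every set in the family to within $2^{13}\sqrt{D/m}$.

Consider the two families $\{a:u_a(x)=1\}$ and $\{a:l_a(x)=1\}$, indexed by $x$. In each, every set is an intersection of $D$ sets, one from each of $D$ fixed chains. Every point of a shattered set can be excluded alone, and no chain can do this for two different points. So both VC dimensions are at most $D$.

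Apply the theorem to $P$ and to $Q$ after normalizing them, omitting either if it is zero. With $m=\lceil2^{26}D/\varepsilon^2\rceil$, this approximates (7) to within $\varepsilon$ by $2m+1$ base models.

For the lower bound, take $\eta$ from Lemma 4. Fix an integer $L\ge2$ with $16\ln(L+1)/L<\eta$, and put $c_k=\min\{\eta,1/L\}$. Let $m=\lceil4D/(L\varepsilon^2)\rceil$, which is at most $8D/(L\varepsilon^2)$. Suppose $M^\varepsilon(\mathcal V)\le m$.

For $F$ in the packing, put $f(x)=\mathbf 1[x_1\ge1]F(z)$, where $z_d=\mathbf 1[x_d\ge1]$. This is a convex combination of the $u_a$. So $\|f-g\|\le\varepsilon$ for some $g\in\mathrm{KFL}_D(\mathcal V,m)$, and $g(1,z)-g(0,z)$ is within $2\varepsilon$ of $F$ on $Z$.

By Proposition 1, each term of lower type contributes a nonnegative decreasing function to this difference. Each term of upper type contributes a nonnegative increasing product table. Since $F(0)=0$, the lower contributions total at most $2\varepsilon$ at $z=0$, and hence everywhere.

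The upper contributions therefore sum to a function $G$ within $4\varepsilon$ of $F$. Its value at the top vertex of $Z$ is at most $1+2\varepsilon\le2$, so $G$ has the form in Lemma 5.

Every member of the packing is thus within $5\varepsilon$ of the covering set, and distinct members require distinct elements of that set. Consequently,
$$\frac{\eta D^2}{\varepsilon^2}\le2mD\ln(L+1)\le\frac{16\ln(L+1)}L\cdot\frac{D^2}{\varepsilon^2}.$$
This contradicts the choice of $L$. Hence $M^\varepsilon(\mathcal V)>m\ge c_kD/\varepsilon^2$. $\square$

### A.3 CAPACITY OF THE SATURATED CLASS

*Proof of Proposition 4.* Membership in (2) is decided separately for each $y$, so we may assume that $Y$ is a single point.

Every increasing table is a constant plus a nonnegative combination of indicators of nonempty proper upward-closed sets. If $p=1$ or $X=\{0,1\}^2$, each such indicator is some $u_a$ or $1-l_a$. So every increasing table lies in $\mathcal K_p(\mathcal V)$.

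In all other cases, let $f=\mathbf 1[\sigma(x)\ge2]$. Suppose $f\in\mathcal K_p(\mathcal V)$. By (3) and (7), it is a convex combination of the $0/1$ tables $u_a$ and $1-l_a$. Being $0/1$ itself, it equals one of them. But $\{\sigma\ge2\}$ has at least two minimal elements, and its complement has at least two maximal elements. So it equals none of them.

For the distance bound, let $X_0=\{x\in X:x_1<V_2\}$. Then $|X_0|=V_2\rho\le\rho^2$. The function $\sigma$ takes at most $pV_2$ values on $X_0$, so some level $\Lambda=\{x\in X_0:\sigma(x)=j\}$ has $|\Lambda|\ge\rho/p$.

The tables $1$, $u_a$ and $1-l_a$ have fewer than $2|X_0|$ distinct nonzero restrictions to $X_0$. By Hoeffding's inequality and a union bound, there are signs $\xi_x$, $x\in\Lambda$, such that each of these tables $h$ satisfies
$$\Big|\sum_{x\in\Lambda}\xi_xh(x)\Big|\le\sqrt{2|\Lambda|\ln(4|X_0|)}\le2\sqrt{|\Lambda|\ln(2\rho)}.$$

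Define $f=1$ where $\sigma(x)>j$ and at the points of $\Lambda$ with $\xi_x=1$. Put $f=0$ elsewhere. This table is increasing.

Suppose $g\in\mathcal K_p(\mathcal V)$ and $\|f-g\|\le\varepsilon\le1/2$. By (3) and (7), $g-1/2$ is a combination of the tables $h$ whose coefficients have absolute sum at most $(1/2+\varepsilon)+(1+2\varepsilon)\le3$. Therefore
$$\Big(\frac12-\varepsilon\Big)|\Lambda|\le\sum_{x\in\Lambda}\xi_x\Big(g(x)-\frac12\Big)\le6\sqrt{|\Lambda|\ln(2\rho)}.$$
The bound follows from $|\Lambda|\ge\rho/p$. $\square$
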